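\documentclass[aps,prx,10pt,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ain}{a_{\mathrm{in}}}
\newcommand{\aout}{a_{\mathrm{out}}}
\newcommand{\Ms}{M^{\sharp}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{Exact Scattering Backpropagation for strongly nonlinear and non-reciprocal optical networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks of driven, lossy, nonlinear resonators are candidates for neuromorphic hardware, provided that their training gradients can be measured on the device. Scattering Backpropagation does this with two experiments, but it assumes reciprocal couplings and has a systematic error of the order of the nonlinearity strength. Here we remove both restrictions while keeping two experiments. In the second one, a linear controller at each port imposes the error signal on the outgoing field instead of the incoming one. In the limit of a weak error signal, the resulting gradient is exact at every linearly stable steady state, for arbitrary Hamiltonian interactions and on-site nonlinearities of any strength. The controller needs only the differential loss and a sufficiently large gain. For networks with time-reversal symmetry, a constant phase-conjugated drive can replace it. Two lower bounds show what constant drives cannot do. Without the symmetry, a network of $N$ modes can require $N$ experiments. If a lossy mode is left undriven, no number of experiments need determine even the sign of the gradient.
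\end{abstract}

\maketitle

\section{Introduction}

Optical and microwave networks are being developed as fast, low-power alternatives to digital neural networks. A fabricated device never agrees exactly with its model, so one would like to obtain training gradients from the device itself, with a number of experiments that does not grow with its size~\cite{momeni}.

This is possible in several classical settings. In linear reciprocal networks, the adjoint field is the response to a source at the outputs~\cite{hughes,wanjura}. Equilibrium Propagation~\cite{ep} treats nonlinear systems that minimize an energy, and Hamiltonian Echo Backpropagation~\cite{heb} treats lossless systems that can be time reversed. A network of driven, lossy Kerr resonators belongs to none of these classes.

For such networks, Dal Cin, Marquardt and Wanjura introduced Scattering Backpropagation~\cite{sb}. Their main theorem estimates all gradients from two steady states, with error $\mathcal O(g)+\mathcal O(\beta)$. Here $g$ is the strength of the nonlinearity and $\beta$ that of the error signal. The first term arises because the nonlinearity breaks reciprocity, and it remains as $\beta\to0$. Their alternative without this bias uses $2N$ further experiments for $N$ modes. The related Near-Equilibrium Propagation~\cite{nep} is restricted to weak dissipation.

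Later work has found further cases in which gradients are exact. B\"osch \emph{et al.}~\cite{unify} give a general theory, which at a nonlinear steady state asks for a known map intertwining the Jacobian with its transpose; see also Ref.~\cite{symm}. Guillamon \emph{et al.}~\cite{inap} treat a lossy reciprocal network with a single nonlinear element by adjusting a global phase. Li \emph{et al.}~\cite{pt} treat trajectories of $\mathcal{PT}$-symmetric chains by re-injecting the recorded field. Scurria \emph{et al.}~\cite{aep} allow arbitrary vector fields, but add to the dynamics a term built from the non-reciprocal part of the interaction, which must therefore be available.

In this work, we obtain gradients with error $\mathcal O(g\beta)$ from two experiments. We assume neither weak nonlinearity, nor weak loss, nor reciprocity, nor any spatial or time-reversal symmetry. The network may contain any number of nonlinear elements, and no model of its conservative nonlinearity is needed. The price is a drive at every mode and, in general, a local feedback loop. We identify large classes in which the loop can be omitted, and prove that protocols with constant drives fail in general without the symmetry or without access to the lossy modes. As in Refs.~\cite{ep,unify}, we call an estimate \emph{exact} if it converges to the true gradient as $\beta\to0$.

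\section{Setup}

We use the coupled-mode equations of Ref.~\cite{sb} in dimensionless units. The amplitudes $a\in\Cx^N$ obey
\begin{equation}\label{eq:system}
\dot a=F_\theta(a)-\sqrt\kappa\,\ain,\qquad
F_\theta(a)=-iH(\theta)a-ig\varphi(a),\qquad
\aout=\ain+\sqrt\kappa\,a,
\end{equation}
where $\kappa$ is the positive diagonal matrix of port couplings and $g$ is real. We allow $H$ to be any complex matrix and write $H=J-iD_0$ with $J$ and $D_0$ Hermitian. In Ref.~\cite{sb}, $J$ is real with detunings $\Delta_j=J_{jj}$, and $D_0=(\kappa+\kappa')/2$, where $\kappa'$ is the diagonal matrix of internal losses.

The nonlinearity has the form
\begin{equation}\label{eq:phi}
\varphi_j(a)=\frac{\partial V}{\partial a_j^*}(a)+\psi_j(a_j).
\end{equation}
Here $V$ is any real $C^3$ function of all modes, describing for instance self-Kerr, cross-Kerr or parametric interactions. Each $\psi_j\colon\Cx\to\Cx$ is any function that is $C^2$ in the real sense, describing for instance two-photon absorption or saturable gain.

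An input $\ain$ encodes the data and holds the network at a steady state $\bar a$, which we assume to be linearly stable. We seek the gradient of a cost $C(\aout)$ with respect to the real parameters $\theta$ of $H$, and abbreviate the Wirtinger derivative of the cost by $e\coloneqq\partial C/\partial\aout$. The method uses the \emph{differential loss}
\begin{equation}\label{eq:D}
D\coloneqq D_0-g\,\diag\Bigl(\im\frac{\partial\psi_j}{\partial a_j}(\bar a_j)\Bigr).
\end{equation}
Neither $J$ nor $V$ appears in this formula. For a conservative nonlinearity and independent baths, $D$ just lists the half-linewidths of the resonators.

\section{Outline of exact scattering backpropagation}\label{sec:outline}

We first describe the procedure for optical networks. Formal statements and proofs are in Methods and the Supplementary Information (SI).

(i) In the \emph{inference phase}, we apply $\ain$ and record $\aout$. This gives $\bar a$ and $e$.

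(ii) In the \emph{feedback phase}, we leave $\ain$ on and add a small signal $\delta\ain(t)$. The displacement $\delta a=a-\bar a=\kappa^{-1/2}(\delta\aout-\delta\ain)$ is read from the ports, and the signal is set by
\begin{equation}\label{eq:ctrl}
\sqrt\kappa\,\delta\ain=k(\delta a-w),\qquad
\dot w=-\tfrac12\bigl(\sqrt\kappa\,\delta\ain+2D\,\delta a-i\beta\sqrt\kappa\,e^*\bigr),\qquad w(0)=0 .
\end{equation}
For diagonal $D$, these are $N$ independent controllers, each with one complex variable $w_j$ and access to one port.

Our main result (Theorem~\ref{th:main} and Proposition~\ref{pr:optical}) is as follows. For every gain $k$ above an explicit threshold and all sufficiently small $\beta>0$, the closed loop settles, and its final displacement satisfies
\begin{equation}\label{eq:grad}
\frac{\partial C}{\partial\theta}=\frac2\beta\,\re\Bigl[\delta a^\dagger\,\frac{\partial H}{\partial\theta}\,\bar a\Bigr]+\mathcal O(g\beta)
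\end{equation}
for all parameters at once. No smallness of $g$ is assumed, and the finite gain causes no error. For a detuning, Eq.~\eqref{eq:grad} says that $\beta\,\partial C/\partial\Delta_j$ is, to first order, the change of the intensity $|a_j|^2$ between the two phases.

The mechanism is simplest when all loss goes through the ports, $D=\kappa/2$. Then $\dot w=-\frac12\sqrt\kappa\,(\delta\aout-i\beta e^*)$, so the controller searches for the input that shifts the \emph{output} by $i\beta e^*$. It thereby applies the inverse of the linearized scattering matrix. That matrix is symplectic~\cite{gough}, so its inverse equals its adjoint up to a fixed phase rotation. This remains true when reciprocity fails.

\section{General formulation of the method}

\subsection{Dynamical systems with input-output relations}

Consider a system with real state $\xi$,
\begin{equation}\label{eq:general}
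\dot\xi=F_\theta(\xi)-\Pi\,\xi_{\rm in},\qquad \xi_{\rm out}=\Gamma\xi_{\rm in}+\Sigma\,\xi ,
\end{equation}
and let $M=F_\theta'(\bar\xi)$ be its Jacobian at a stable steady state. The gradient is determined by one linear equation with the adjoint matrix $M^\dagger$, or equivalently with
\begin{equation}\label{eq:Ms}
\Ms\coloneqq UM^\dagger U^{-1},
\end{equation}
where $U$ is a fixed orthogonal map. The method of Ref.~\cite{sb} rests on $\Ms=M+\mathcal O(g)$. We use instead one of two exact relations:
\begin{align}
\Ms&=-M-2D &&\text{with a known matrix $D$,}\label{eq:A}\\
\Ms&=F_\theta'(\xi^\sharp)&&\text{at a known state $\xi^\sharp$ with known $F_\theta(\xi^\sharp)$.}\label{eq:B}
\end{align}

Relation~\eqref{eq:A} suggests adding the force $2D(\xi-\bar\xi)$, which turns loss into gain. This creates the required steady state, but with Jacobian $-\Ms$, so the state is unstable in every direction. The controller has the same steady state and makes it stable (Theorem~\ref{th:main}).

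Under relation~\eqref{eq:B}, we call $\xi^\sharp$ the \emph{mirror state}. Its Jacobian has the same eigenvalues as $M$, so a constant drive holds it stably and no controller is needed (Theorem~\ref{th:mirror}).

\subsection{Application to optical systems}\label{sec:optical}

Every network of the form~\eqref{eq:system}--\eqref{eq:phi} satisfies relation~\eqref{eq:A}, with $U$ equal to multiplication by $-i$ and $D$ given by Eq.~\eqref{eq:D} (Proposition~\ref{pr:A}). This yields the procedure of Sec.~\ref{sec:outline}.

If $H=H^{\mathsf T}$, a mirror state exists in the following two cases (Proposition~\ref{pr:B}).

(a) \emph{Time-reversal-symmetric interactions.} If $\psi=0$ and $V(a^*)=V(a)$, the mirror state and its input are
\begin{equation}\label{eq:mirrorA}
a^\sharp=\bar a^*,\qquad \ain^\sharp=-\ain^*-2\kappa^{-1/2}D_0\,\bar a^* .
\end{equation}
For $D_0=\kappa/2$ this is $\ain^\sharp=-\aout^*$: each port receives its own recorded output, phase conjugated and with opposite sign.

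(b) \emph{Any number of nonlinear absorbers or amplifiers.} Let $V=0$ and $\psi_j=h_j(|a_j|^2)a_j$, with complex $C^2$ functions $h_j$. Choose $\phi_j$ such that $e^{-i\phi_j}h_j'(|\bar a_j|^2)$ is real. Then
\begin{equation}\label{eq:mirrorB}
a_j^\sharp=e^{-i\phi_j}\bar a_j^*,\qquad
\sqrt{\kappa_j}\,a^\sharp_{{\rm in},j}=-i(Ha^\sharp)_j+\frac{a_j^\sharp}{\bar a_j}\bigl(\sqrt\kappa\,\ain+iH\bar a\bigr)_j ,
\end{equation}
where the last term is omitted if $\bar a_j=0$. This case uses $H$ and the angles $\phi_j$, but nothing else about the $h_j$.

In both cases, the feedback phase applies the constant input $\ain^\sharp-i\beta e$ and records the steady state $a^\sharp+\delta a$ near the mirror state. Then
\begin{equation}\label{eq:gradmirror}
\frac{\partial C}{\partial\theta}=-\frac2\beta\,\re\Bigl[\delta a^{\mathsf T}\,\frac{\partial H}{\partial\theta}\,\bar a\Bigr]+\mathcal O(g\beta).
\end{equation}
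The error signal and the update rule are those of Ref.~\cite{sb}; only the background drive has changed. Since $a^\sharp$ is known from the inference phase, the total is again two experiments.

\subsection{Connection to other physical training methods}

The stationary construction of Ref.~\cite{unify} corresponds to $\Ms=M$. For Kerr networks, no state-independent $U$ achieves this (Remark~\ref{rm:nogo}). With one nonlinear element, a state-dependent global phase does~\cite{inap}. Case (b) extends that phase-matching idea to any number of elements.

Case (a) is an Onsager--Casimir relation~\cite{casimir} in which the pump plays the role of the magnetic field. Its closest precedents are the phase-conjugate echo of Ref.~\cite{heb} and, above all, Ref.~\cite{pt}, where gain and loss are compensated by injecting the recorded trajectory. Equation~\eqref{eq:mirrorA} is the stationary counterpart of that injection. Here it needs no $\mathcal{PT}$ symmetry, allows nonlinear interactions between modes, and produces an attracting state.

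Our main result needs no mirror state. Like Ref.~\cite{aep}, it changes the dynamics in the second phase. For Eq.~\eqref{eq:system}, however, the antisymmetric part of the Jacobian contains $J$ and second derivatives of $V$, neither of which enters Eq.~\eqref{eq:ctrl}. Feedback control has been used for credit assignment in Ref.~\cite{dfc}. The design of our controller draws on dynamic inversion by time-scale separation~\cite{adi} and on the use of unstable controllers to stabilize steady states~\cite{pyragas}.

\section{Case studies}

\subsection{Networks of Kerr resonators}

Both procedures apply to the self-Kerr and cross-Kerr networks of Ref.~\cite{sb}, with $D=(\kappa+\kappa')/2$. They are exact on every stable branch, including in the multistable regime. Complex Hermitian couplings, such as those produced by a magnetic bias, leave the controller unchanged. Two-photon absorption $-\mu_j|a_j|^2a_j$ adds $2\mu_j|\bar a_j|^2$ to $D_{jj}$.

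\subsection{A non-reciprocal network without feedback}\label{sec:static}

Call a protocol \emph{static} if it keeps $\theta$ fixed, applies a sequence of constant inputs beginning with the inference input, and estimates the gradient from the resulting steady states. The inputs may be large, random and adaptively chosen, and all modes may be measured without noise. The two-experiment and $2N$-experiment methods of Ref.~\cite{sb} are static.

Proposition~\ref{pr:lowerN} considers a network with unknown Hermitian couplings, whose gradient has norm at most $4$. Every static protocol with $q$ experiments has worst-case mean-square error at least $\frac12(1-q/N)$. Thus the $2N$-experiment method is optimal among static protocols up to a constant factor, whereas the controller needs a single feedback phase.

\subsection{Two resonators with one driven port}

The method of Ref.~\cite{sb} injects light only at the input and output nodes. Proposition~\ref{pr:lowerport} shows that its $\mathcal O(g)$ error is unavoidable for static protocols with that access. It gives two resonators, only one of them driven, whose steady states are independent of $g$ for every input although $\partial C/\partial\Delta_2=4\sqrt2\,g/3$. If the undriven mode has a small loss $\gamma$, the best attainable error in this family has order $|g|\gamma$. The mirror protocol attains that order with three experiments.

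\section{Experimental requirements}

Both procedures need phase-resolved readout. The controller must be able to drive every mode, and it must be faster than the network. For example, if $M+M^\dagger\le-2\gamma$, then $k>13\|M\|^2/\gamma$ suffices, whatever the number of modes (Remark~\ref{rm:gain}). This favors microwave, electrical and mechanical networks, or narrow optical resonances. Our analysis assumes a loop without delay or noise.

The mirror protocol needs no fast loop, and in case (a) with diagonal $D_0$ it drives only modes that have loss. In a multistable network, a short pulse can first bring the system close to the mirror state (Remark~\ref{rm:pulse}). If the mirror drive has a calibration error $r$, a third experiment at $\beta=0$ should be used as the reference. The remaining bias is then $\mathcal O(g\|r\|)$.

The differential loss has to be calibrated. Nonlinear \emph{dissipative} interactions between different modes fall outside Eq.~\eqref{eq:phi}. If they are weak and left uncalibrated, they cause a bias proportional to their own strength (Remark~\ref{rm:calib}).

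\section{Conclusion}

Two scattering experiments suffice for exact gradients in driven-dissipative networks with arbitrary Hamiltonian interactions and on-site nonlinearities. Approximate reciprocity is replaced by an exact identity between the Jacobian, its adjoint and the loss, and a local controller turns this identity into a stable measurement. With time-reversal symmetry, a constant drive suffices. The effects of shot noise and loop delay remain to be quantified.

\section{Methods}

\subsection{Real notation}

We identify $\Cx^N$ with $\R^{2N}$ through $\langle u,v\rangle=\re(u^\dagger v)$. For a real-linear map $M$, we write $M^\dagger$ for its adjoint with respect to this product. This is the transpose of its real matrix, and it is the Hermitian conjugate if $M$ is complex-linear. Multiplication by $i$ has adjoint $-i$, and the real gradient of the cost is $\nabla C=2e^*$. Eigenvalues and resolvents of Jacobians refer to their real matrices. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

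\subsection{Standing assumptions and constants}

In Eq.~\eqref{eq:general}, $F_\theta(\xi)$ is $C^1$ in $(\theta,\xi)$ and $C^2$ in $\xi$, and the cost is a $C^1$ function of $\xi_{\rm out}$. The matrices $\Pi,\Gamma,\Sigma$ do not depend on $\theta$. As in Ref.~\cite{sb}, $\Pi$ and $\Sigma$ are invertible, so the state can be recovered from the input and output. We fix $\sigma>0$ such that all eigenvalues of $M$ have real part less than $-\sigma$, and set
\begin{equation}\label{eq:constants}
m\coloneqq\|M^{-1}\|,\qquad
\rho\coloneqq\sup_{\re s\ge-\sigma}\|(s-M)^{-1}\|<\infty,\qquad
p\coloneqq U\Sigma^\dagger\nabla C .
\end{equation}
Transposition and orthogonal conjugation preserve eigenvalues and norms. Hence $\Ms$ has the same eigenvalues, norm, $m$ and $\rho$ as $M$. We write $\partial_\theta F$ for the derivative with respect to all parameters at $\bar\xi$. Finally, $\Lambda$ denotes a Lipschitz constant of $F_\theta'$ on a ball around $\bar\xi$ (in Theorem~\ref{th:main}) or $\xi^\sharp$ (in Theorem~\ref{th:mirror}).

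\appendix
\section*{Supplementary Information}

\section{Response to a small constant force}

The following two lemmas are standard. We prove them to fix the constants.

\begin{lem}[Finite response]\label{lm:response}
Let $\Psi$ be $C^1$ on the ball $\|x\|\le r_0$, with $\Psi(0)=0$, $\Psi'(0)=\Ms$ and $\Psi'$ $\Lambda$-Lipschitz. Suppose $2m\delta\le r_0$ and $4\Lambda m^2\delta\le1$. For $\|h\|\le\delta$, the equation $\Psi(x)=h$ has exactly one solution $x(h)$ with $\|x\|\le2m\delta$. For any two such $h_0,h_1$,
\begin{equation}
\bigl\|x(h_1)-x(h_0)-(\Ms)^{-1}(h_1-h_0)\bigr\|\le4\Lambda m^3\delta\,\|h_1-h_0\| .
\end{equation}
\end{lem}
\begin{proof}
The map $E(x)=x-(\Ms)^{-1}\Psi(x)$ vanishes at $0$ and has Lipschitz constant $\epsilon=2\Lambda m^2\delta\le\frac12$ on the ball of radius $2m\delta$. Therefore $x\mapsto E(x)+(\Ms)^{-1}h$ is a contraction of that ball into itself, and $x(h)$ is its fixed point. For $d=x(h_1)-x(h_0)$ we get $\|d-(\Ms)^{-1}(h_1-h_0)\|\le\epsilon\|d\|$. This gives $\|d\|\le2m\|h_1-h_0\|$, and then the claim.
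\end{proof}

\begin{lem}[Relaxation]\label{lm:relax}
Let $Z$ be a $C^1$ vector field with $Z(0)=0$, and let all eigenvalues of $Z'(0)$ have real part less than $-\sigma$. There is a neighborhood $\mathcal N$ of $0$ such that, for all small $h$, the equation $\dot z=Z(z)-h$ has exactly one steady state in $\mathcal N$. Every solution starting in $\mathcal N$ approaches it as $\mathcal O(e^{-\sigma t})$.
\end{lem}
\begin{proof}
Lyapunov's theorem, applied to $Z'(0)+\sigma$, gives an inner product with $(v,Z'(0)v)<-\sigma|v|^2$ for $v\ne0$. By continuity, $(v,Z'(z)v)\le-\sigma|v|^2$ on some ball $\mathcal N=\{|z|\le r_1\}$. For $|h|<\sigma r_1$, the field $Z-h$ points inward on the boundary. Its flow thus preserves $\mathcal N$ and contracts distances by $e^{-\sigma t}$.
\end{proof}

\section{The adjoint Jacobian in optical systems}

\begin{prop}\label{pr:A}
For the system~\eqref{eq:system}--\eqref{eq:phi} and $Uv=-iv$, relation~\eqref{eq:A} holds with $D$ as in Eq.~\eqref{eq:D}.
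\end{prop}
\begin{proof}
The vector $\partial V/\partial a^*$ is half the real gradient of $V$, so its derivative is self-adjoint. The derivative of $\psi_j$ is $u_j\mapsto c_ju_j+d_ju_j^*$, with $c_j=\partial\psi_j/\partial a_j$ and $d_j=\partial\psi_j/\partial a_j^*$. The part $u_j\mapsto(\re c_j)u_j+d_ju_j^*$ is self-adjoint, because $\re(v_j^*d_ju_j^*)$ is symmetric in $u_j$ and $v_j$. The remaining part contributes $g(\im c_j)u_j$ to $Mu$. Hence $M=-D-iK$, where $K$ is real-linear and self-adjoint and $D$ is a Hermitian matrix. It follows that $M^\dagger=-D+Ki$. Since $D$ commutes with $i$,
\begin{equation}
\Ms=(-i)(-D+Ki)\,i=-D+iK=-M-2D .\qedhere
\end{equation}
\end{proof}

\begin{prop}\label{pr:B}
Let $H=H^{\mathsf T}$ and $Uv=-iv^*$. In cases (a) and (b) of Sec.~\ref{sec:optical}, $F_\theta'(a^\sharp)=\Ms$ and $F_\theta(a^\sharp)=\sqrt\kappa\,\ain^\sharp$.
\end{prop}
\begin{proof}
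If $Mu=Au+Bu^*$, then $M^\dagger u=A^\dagger u+B^{\mathsf T}u^*$. As $U^{-1}=U$, this gives $\Ms u=A^{\mathsf T}u-B^\dagger u^*$. Write $\varphi'(a)u=X(a)u+Y(a)u^*$, so that $A=-i(H+gX)$ and $B=-igY$. The first claim follows once we show
\begin{equation}\label{eq:XY}
X(a^\sharp)=X(\bar a)^{\mathsf T},\qquad Y(a^\sharp)=Y(\bar a)^\dagger .
\end{equation}

In case (a), $\varphi(a^*)=\varphi(a)^*$, so $X(a^*)=X(a)^*$ and $Y(a^*)=Y(a)^*$. Self-adjointness of $\varphi'$ means that $X$ is Hermitian and $Y$ symmetric, which proves Eq.~\eqref{eq:XY}. Moreover $J$ and $D_0$ are real, so $F_\theta(a^*)=-F_\theta(a)^*-2D_0a^*$. Inserting $F_\theta(\bar a)=\sqrt\kappa\,\ain$ gives Eq.~\eqref{eq:mirrorA}.

In case (b), $X=\diag(h_j+|a_j|^2h_j')$ and $Y=\diag(h_j'a_j^2)$. We have $|a_j^\sharp|=|\bar a_j|$ and $e^{-2i\phi_j}h_j'=(h_j')^*$, which proves Eq.~\eqref{eq:XY}. The steady-state equation gives $-igh_j\bar a_j=(\sqrt\kappa\,\ain+iH\bar a)_j$. Since $h_j$ takes the same value at $a^\sharp$, Eq.~\eqref{eq:mirrorB} follows.
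\end{proof}

\begin{rem}[No fixed intertwiner]\label{rm:nogo}
For $\varphi_j=|a_j|^2a_j$ and $g\neq0$, no constant invertible $U$ satisfies $UF_\theta'(a)^\dagger=F_\theta'(a)U$ on an open set of states. Indeed, this identity is polynomial and would hold for all $a$. At $a=z(1,\dots,1)$ we have $F_\theta'=-iH-2ig|z|^2-igz^2R$, where $R$ is complex conjugation. The coefficients of $\re z^2$ and $\im z^2$ show that $U$ commutes with $iR$ and $R$, hence with $i$. The coefficient of $|z|^2$ shows that $U$ anticommutes with $i$. Thus $U=0$.
\end{rem}

\section{Exact gradients for general systems with linear input-output relations}

\begin{lem}[Adjoint formula]\label{lm:adjoint}
We have $\partial_\theta C=-(\partial_\theta F)^\dagger U^{-1}(\Ms)^{-1}p$.
\end{lem}
\begin{proof}
As in Ref.~\cite{sb}, implicit differentiation of $F_\theta(\bar\xi)=\Pi\xi_{\rm in}$ gives $\partial_\theta\bar\xi=-M^{-1}\partial_\theta F$. Hence $\partial_\theta C=-(\partial_\theta F)^\dagger(M^\dagger)^{-1}\Sigma^\dagger\nabla C$. Now use $(M^\dagger)^{-1}=U^{-1}(\Ms)^{-1}U$.
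\end{proof}

\begin{theo}[Exact gradient with a controller]\label{th:main}
Assume $\Ms=-M-2D$, and let
\begin{equation}\label{eq:k0}
k>k_0\coloneqq2\sigma+4\|M\|\bigl(1+\rho\|M\|\bigr).
\end{equation}
Put $x=\xi-\bar\xi$ and apply the input $\xi_{\rm in}+\Pi^{-1}f$, where
\begin{equation}\label{eq:ctrlgen}
f=k(x-w),\qquad \dot w=-\tfrac12(f+2Dx+\beta p),\qquad x(0)=w(0)=0 .
\end{equation}
For all sufficiently small $\beta>0$, the closed loop converges as $\mathcal O(e^{-\sigma t})$ to a steady state. Its displacement $x_\beta$ satisfies
\begin{equation}\label{eq:bound}
\Bigl\|\partial_\theta C+(\partial_\theta F)^\dagger U^{-1}\frac{x_\beta}{\beta}\Bigr\|\le4\Lambda m^3\,\|\partial_\theta F\|\,\|p\|^2\,\beta .
\end{equation}
\end{theo}
\begin{proof}
Let $\Phi(x)=F_\theta(\bar\xi+x)-F_\theta(\bar\xi)$. In the variables $(x,f)$, the closed loop reads
\begin{equation}\label{eq:loop}
\dot x=\Phi(x)-f,\qquad
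\dot f=k\bigl(\Phi(x)-f\bigr)+\tfrac k2\,(f+2Dx+\beta p),
\end{equation}
and it starts at the origin. For $\beta=0$ the origin is a steady state, and $\beta$ enters only as a constant force.

\emph{Stability.} Let $s$ be an eigenvalue of the linearization at the origin, with complex eigenvector $(x,f)$. The first equation gives $f=(M-s)x$, so $x\ne0$. The second then gives
\begin{equation}
s(M-s)x=ksx+\tfrac k2(M-s+2D)x=\tfrac k2\,(s-\Ms)x .
\end{equation}
Writing $M-s=(M-\Ms)-(s-\Ms)$, we obtain
\begin{equation}\label{eq:char}
\bigl(\tfrac k2+s\bigr)(s-\Ms)x=s\,(M-\Ms)x .
\end{equation}
Suppose that $\re s\ge-\sigma$. Then $s-\Ms$ is invertible, and
\begin{equation}
\|s(s-\Ms)^{-1}\|=\|I+\Ms(s-\Ms)^{-1}\|\le1+\rho\|M\| .
\end{equation}
Apply $(s-\Ms)^{-1}$ to Eq.~\eqref{eq:char}, take norms, and use $\|M-\Ms\|\le2\|M\|$. The result is
\begin{equation}
\tfrac k2-\sigma\le\bigl|\tfrac k2+s\bigr|\le2\|M\|\bigl(1+\rho\|M\|\bigr),
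\end{equation}
which contradicts Eq.~\eqref{eq:k0}. So every eigenvalue has real part less than $-\sigma$. By Lemma~\ref{lm:relax}, for small $\beta$ the solution converges at the stated rate to the unique steady state in a fixed neighborhood $\mathcal N$ of the origin.

\emph{The steady state.} The steady states of Eq.~\eqref{eq:loop} are the solutions of
\begin{equation}
f=\Phi(x),\qquad \Psi(x)\coloneqq-\Phi(x)-2Dx=\beta p .
\end{equation}
These equations do not contain $k$. We have $\Psi'(0)=-M-2D=\Ms$, and $\Psi'$ is $\Lambda$-Lipschitz. Lemma~\ref{lm:response}, with $\delta=\beta\|p\|$, $h_0=0$ and $h_1=\beta p$, gives a solution with
\begin{equation}
\|x\|\le2m\beta\|p\|,\qquad \bigl\|x/\beta-(\Ms)^{-1}p\bigr\|\le4\Lambda m^3\|p\|^2\beta .
\end{equation}
For small $\beta$, the point $(x,\Phi(x))$ lies in $\mathcal N$, so $x=x_\beta$. Lemma~\ref{lm:adjoint} now gives Eq.~\eqref{eq:bound}.
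\end{proof}

\begin{rem}[Size of the gain]\label{rm:gain}
If $M+M^\dagger\le-2\gamma$ with $\gamma>0$, we may take $\sigma=\gamma/2$, and then $\rho\le2/\gamma$. Since $\gamma\le\|M\|$, we get $k_0\le\gamma+4\|M\|+8\|M\|^2/\gamma\le13\|M\|^2/\gamma$.
\end{rem}

\begin{rem}[Imperfect calibration]\label{rm:calib}
Fix $k>k_0$ and run the controller with a matrix $\hat D$ in place of $D$. If $\|\hat D-D\|$ is small, the loop remains stable by continuity of the eigenvalues, and $x_\beta/\beta\to-(M+2\hat D)^{-1}p$. When $4m\|\hat D-D\|\le1$, this limit differs from $(\Ms)^{-1}p$ by at most $4m^2\|p\|\|\hat D-D\|$. For a completely general $\varphi$ in Eq.~\eqref{eq:system}, relation~\eqref{eq:A} holds with $D\coloneqq-(M+\Ms)/2$. By the proof of Proposition~\ref{pr:A}, only the non-Hamiltonian part of $g\varphi$ contributes to $D-D_0$. The choice $\hat D=D_0$ therefore retains, at worst, the $\mathcal O(g)$ accuracy of Ref.~\cite{sb}.
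\end{rem}

\begin{theo}[Exact gradient with a constant drive]\label{th:mirror}
Assume $F_\theta'(\xi^\sharp)=\Ms$, and apply the constant input $\Pi^{-1}\bigl(F_\theta(\xi^\sharp)+r+\beta p\bigr)$. There is a neighborhood of $\xi^\sharp$ such that, for all small $\|r\|$ and $\beta\ge0$, every solution starting in it converges as $\mathcal O(e^{-\sigma t})$ to the same steady state $\xi^\sharp+x_\beta$. For $\beta>0$,
\begin{equation}\label{eq:boundmirror}
\Bigl\|\partial_\theta C+(\partial_\theta F)^\dagger U^{-1}\frac{x_\beta-x_0}{\beta}\Bigr\|
\le4\Lambda m^3\,\|\partial_\theta F\|\,\|p\|\,\bigl(\|r\|+\beta\|p\|\bigr).
\end{equation}
If $r=0$, then $x_0=0$ and need not be measured.
\end{theo}
\begin{proof}
With $\Psi(x)=F_\theta(\xi^\sharp+x)-F_\theta(\xi^\sharp)$, the dynamics is $\dot x=\Psi(x)-r-\beta p$. The matrix $\Psi'(0)=\Ms$ has the eigenvalues of $M$, so Lemma~\ref{lm:relax} gives the convergence. Apply Lemma~\ref{lm:response} with $h_0=r$, $h_1=r+\beta p$ and $\delta=\|r\|+\beta\|p\|$. For small $\delta$ its solutions lie in $\mathcal N$, so they are $x_0$ and $x_\beta$. Lemma~\ref{lm:adjoint} completes the proof.
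\end{proof}

\begin{rem}[Reaching the mirror state]\label{rm:pulse}
Starting at $\bar\xi$ with the inference input on, add the force $(\xi^\sharp-\bar\xi)/T$ for a time $T$. Let $c$ bound $\|F_\theta(\xi)-F_\theta(\bar\xi)\|$ within distance one of the segment from $\bar\xi$ to $\xi^\sharp$. The deviation from uniform motion along this segment is $\int_0^t[F_\theta(\xi)-F_\theta(\bar\xi)]\,dt'$. For $cT<1$ it follows that $\|\xi(T)-\xi^\sharp\|\le cT$. A short enough pulse therefore reaches the neighborhood in Theorem~\ref{th:mirror}, whatever other attractors exist.
\end{rem}

\section{Exact gradients for optical systems}

\begin{prop}\label{pr:optical}
Let $\bar a$ be a linearly stable steady state of the system~\eqref{eq:system}--\eqref{eq:phi}. For $k>k_0$ and small $\beta$, the controller~\eqref{eq:ctrl} converges and Eq.~\eqref{eq:grad} holds. If $H=H^{\mathsf T}$, then in cases (a) and (b) the mirror protocol, started near $a^\sharp$, converges for small $\beta$ and Eq.~\eqref{eq:gradmirror} holds. In both formulas, the error for a parameter $\theta$ is at most
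\begin{equation}
8\,|g|\,\beta\,L\,m^3\,\|\sqrt\kappa\,e\|^2\,\Bigl\|\frac{\partial H}{\partial\theta}\bar a\Bigr\| ,
\end{equation}
where $L$ is a Lipschitz constant of $\varphi'$ near $\bar a$ or $a^\sharp$, respectively.
\end{prop}
\begin{proof}
Here $\Pi=\Sigma=\sqrt\kappa$, $\Lambda=|g|L$ and $\partial_\theta F=-i(\partial_\theta H)\bar a$. We apply both theorems with $\beta/2$ in place of $\beta$.

For $Uv=-iv$, Proposition~\ref{pr:A} supplies the hypothesis of Theorem~\ref{th:main}. We have $p=-2i\sqrt\kappa\,e^*$, so Eq.~\eqref{eq:ctrlgen} becomes Eq.~\eqref{eq:ctrl}. The estimate is $-\frac2\beta\langle-i(\partial_\theta H)\bar a,\,i\,\delta a\rangle$, which is Eq.~\eqref{eq:grad}.

For $Uv=-iv^*$, Proposition~\ref{pr:B} supplies the hypothesis of Theorem~\ref{th:mirror}. Now $p=-2i\sqrt\kappa\,e$, so the input for $r=0$ is $\ain^\sharp-i\beta e$. The estimate is $-\frac2\beta\langle-i(\partial_\theta H)\bar a,\,-i\,\delta a^*\rangle$, which is Eq.~\eqref{eq:gradmirror}. In both cases $\|p\|=2\|\sqrt\kappa\,e\|$, which gives the error bound.
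\end{proof}

\section{Lower bounds for static protocols}

Static protocols were defined in Sec.~\ref{sec:static}. The first bound rests on the difficulty of applying a transpose using forward products only; see Ref.~\cite{tf} for related results in numerical linear algebra. Below, $\mathbf e_j$ are the standard basis vectors.

\begin{prop}[No time-reversal symmetry]\label{pr:lowerN}
Let $\kappa=2I$, $H=J-iI$, $\psi=0$ and $gV=a^\dagger Wa$, with $W$ an unknown Hermitian matrix. The real symmetric matrix $J$ is trainable and currently zero. Let $\ain=\mathbf e_1$ and $C=2\re a_{{\rm out},N}$, and let $G$ be the real symmetric matrix with $dC=\Tr(G\,dJ)$. Then $\|G\|_F\le4$. There is a distribution of $W$ such that the estimate $\hat G$ of every static protocol with $1\le q<N$ experiments satisfies
\begin{equation}
\mathbb E\|\hat G-G\|_F^2\ge\tfrac12\,(1-q/N).
\end{equation}
Moreover, for Lebesgue-almost every $W$, and so for arbitrarily small $W$, such a protocol has $\hat G\ne G$ with probability one.
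\end{prop}
\begin{proof}
The device is linear and stable, with $M=-I-iW$. Its scattering matrix $S=I+2M^{-1}=(iW-I)(iW+I)^{-1}$ is unitary. Put $b=(S-I)\mathbf e_1$ and $\ell=(S^{\mathsf T}-I)\mathbf e_N$. Then $\bar a=b/\sqrt2$ and $d\bar a=iM^{-1}dJ\,\bar a$, so $dC=\re(i\,\ell^{\mathsf T}dJ\,b)$ and
\begin{equation}
G=\tfrac12\re\bigl[i(\ell b^{\mathsf T}+b\,\ell^{\mathsf T})\bigr],\qquad\|G\|_F\le\|\ell\|\|b\|\le4 .
\end{equation}
The map $W\mapsto S$ is a diffeomorphism onto the unitaries without eigenvalue $1$, an open set of full Haar measure. Choose $S$ Haar distributed. Then $W$ has an everywhere positive density.

Condition on the internal randomness of the protocol. By linearity, we may assume that its inputs $u_1=\mathbf e_1,u_2,\dots,u_q$ are orthonormal, since orthonormalizing them and replacing redundant ones loses no information. Let $v_j=Su_j$. By invariance of Haar measure and induction on $j$, given the first $j$ experiments, $S$ is uniform among the unitaries that send $u_1,\dots,u_j$ to $v_1,\dots,v_j$. In particular, $(v_1,\dots,v_q)$ is a uniformly distributed orthonormal frame. The distance $\eta$ from $\mathbf e_N$ to its span therefore has $\mathbb E\eta^2=1-q/N$.

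Given all $q$ experiments, $b$ is known. The vector $S^\dagger\mathbf e_N$ is a known vector plus a uniform vector of length $\eta$ orthogonal to $u_1,\dots,u_q$. Hence $\ell=\ell_0+\zeta$, where $\ell_0$ is known, $\|\zeta\|=\eta$, and the law of $\zeta$ is invariant under multiplication by a phase. Thus $G=G_0+\frac12\re(iZ)$, with $G_0$ known and
\begin{equation}
Z=\zeta b^{\mathsf T}+b\,\zeta^{\mathsf T},\qquad
\|Z\|_F^2=2\eta^2\|b\|^2+2|\zeta^\dagger b|^2\ge2\eta^2\|b\|^2 .
\end{equation}
Averaged over the phase, $\frac12\re(iZ)$ has mean zero and mean square norm $\|Z\|_F^2/8$. The conditional mean-square error of any estimate is therefore at least $\eta^2\|b\|^2/4$. Next, $\|b\|^2=2-2\re(\mathbf e_1^\dagger v_1)$, and the change $v_1\mapsto-v_1$ preserves both $\eta$ and the law of the frame. So $\mathbb E[\eta^2\|b\|^2]=2(1-q/N)$, which proves the bound.

Finally, $\eta>0$ and $b\ne0$ almost surely, so $Z\ne0$. Each value of $\re(ie^{i\phi}Z)$ is then taken for at most two $\phi\in[0,2\pi)$. The conditional law of $G$ thus has no atoms, and $\hat G=G$ has probability zero. The last claim follows from Fubini's theorem and the positivity of the density of $W$.
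\end{proof}

\begin{prop}[An undriven lossy mode]\label{pr:lowerport}
For $\alpha\in(0,\pi/2]$, put $\gamma=\sin\alpha$. Consider two modes with $\psi=0$ and
\begin{equation}
J=\begin{pmatrix}\cos\alpha&1\\1&\cos\alpha\end{pmatrix},\qquad
D_0=\frac\kappa2=\begin{pmatrix}1&0\\0&\gamma\end{pmatrix},\qquad
V=\frac{Q(a)^2}{1+\|a\|^2},
\end{equation}
where $Q(a)=2\re(a_1^*a_2)+2|a_1|^2\cos\alpha$. There is $g_0\in(0,\frac12]$, independent of $\alpha$, such that the following holds for $|g|\le g_0$. Every constant input with $a_{{\rm in},2}=0$ has a globally attracting steady state, and this state does not depend on $g$. For the inference input $\ain=(-(1+\gamma)/\sqrt2,\,0)$ and $C=\re a_{{\rm out},1}$,
\begin{equation}\label{eq:example}
\frac{\partial C}{\partial\Delta_2}=\frac{\sqrt2}{1+\gamma}\Bigl[\sin2\alpha-\frac{8g\gamma\cos2\alpha}{3+4g\cos\alpha}\Bigr].
\end{equation}
Consequently, every static protocol that drives only port $1$ has expected error at least $|g|\gamma\,|1-2\gamma^2|$ on one of the two devices with nonlinearities $\pm gV$, however many experiments it uses.
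\end{prop}
\begin{proof}
Let $M_0=-D_0-iJ$. If $M_0y=sy$ with $y\neq0$, then $\re s\,\|y\|^2=-|y_1|^2-\gamma|y_2|^2$. Also $y_1\ne0$, since otherwise the first row forces $y_2=0$. So $M_0$ is stable for all $\alpha$ in the compact interval $[0,\pi/2]$, and the positive solutions of $M_0^\dagger P+PM_0=-I$ are uniformly bounded. The second derivatives of $V$ are bounded on $\Cx^2$, uniformly in $\alpha$. For small $g_0$ we therefore have $F_\theta'(a)^\dagger P+PF_\theta'(a)\le-I/2$ everywhere. The flow is a global contraction in the norm defined by $P$, so each constant input has a unique, globally attracting steady state.

Using $\gamma+i\cos\alpha=ie^{-i\alpha}$, the equation $M_0y=v$ is equivalent to
\begin{equation}\label{eq:solve}
e^{i\alpha}y_1+y_2=ie^{i\alpha}v_2,\qquad(1+\gamma)\,y_1=e^{i\alpha}v_2-v_1 .
\end{equation}
For $g=0$ and $a_{{\rm in},2}=0$, the steady state is thus $a_1=-\sqrt2\,a_{{\rm in},1}/(1+\gamma)$ and $a_2=-e^{i\alpha}a_1$. There $Q=0$ and hence $\varphi=0$, so this is the steady state for every $|g|\le g_0$.

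The inference state is $\bar a=(1,-e^{i\alpha})$. At this state, $n\coloneqq\partial Q/\partial a^*=(e^{-i\alpha},1)$ and $\varphi'(\bar a)y=\frac43\langle n,y\rangle\,n$. Let $y=\partial\bar a/\partial\Delta_2$ and $t=\langle n,y\rangle=\re(e^{i\alpha}y_1+y_2)$. Differentiating the steady-state equation gives $M_0y=v$ with
\begin{equation}
v_1=\tfrac43\,igt\,e^{-i\alpha},\qquad v_2=-ie^{i\alpha}+\tfrac43\,igt .
\end{equation}
The real parts of Eq.~\eqref{eq:solve} now read
\begin{equation}
t=\cos2\alpha-\tfrac43\,gt\cos\alpha,\qquad(1+\gamma)\re y_1=\sin2\alpha-\tfrac83\,g\gamma t .
\end{equation}
Since $\partial C/\partial\Delta_2=\sqrt2\re y_1$, this proves Eq.~\eqref{eq:example}.

The devices with $g$ and $-g$ produce identical data. On one of them, the expected error is therefore at least half the difference of the two gradients, which is
\begin{equation}
\frac{24\sqrt2\,|g|\gamma\,|\cos2\alpha|}{(1+\gamma)(9-16g^2\cos^2\alpha)}\ge|g|\gamma\,|1-2\gamma^2| .\qedhere
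\end{equation}
\end{proof}

\begin{rem}[Matching upper bound]
This example belongs to case (a). Omitting the mirror drive at port $2$ leaves a residual with $\|r\|=2\gamma$, and $p$ is supported on port $1$. The constants $m$, $\|p\|$ and $\|\partial_\theta F\|$ are bounded uniformly in $\alpha$, and $\Lambda=\mathcal O(g)$ on bounded sets. After decreasing $g_0$, Lemma~\ref{lm:response} applies for all $\gamma,\beta\le1$, and its solutions are the globally attracting steady states. Equation~\eqref{eq:boundmirror} then gives error $\mathcal O(g(\gamma+\beta))$ from three experiments. As $\beta\to0$, this matches the lower bound up to a constant for $\gamma\le\frac12$.
\end{rem}

\end{document}
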